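\documentclass[a4paper]{amsart}
\usepackage{amssymb,enumerate}

\newtheorem{Theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lyap}{\mathcal{L}}
\newcommand{\Ene}{\mathcal{E}}
\newcommand{\Mass}{\mathcal{M}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\Cost}{\mathcal{W}}
\newcommand{\Good}{\mathcal{G}}
\newcommand{\Mesh}{\mathcal{T}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Div}{div}

\begin{document}

\title[Generic well-posedness of DMK]{Generic Global Well-Posedness of the Physarum Dynamics for Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Facca, Cardin and Putti proved that the Physarum Dynamics for a finite-dimensional Basis Pursuit problem has a unique global solution, along which a Lyapunov functional obeys an exact dissipation law. They left open the same statement for the continuum model, the Dynamic Monge--Kantorovich (DMK) equation. We prove it in every space dimension, for every square integrable forcing of zero mean, and for a dense $G_\delta$ set of initial conductivities in $\{\mu\in L^1:\mu\ge c\}$, $c>0$. The solutions are integrable functions and satisfy the original equation, without regularization or relaxation. They are unique, depend continuously on the data, are strong limits of finite-dimensional Physarum Dynamics, and converge weakly to the optimal transport density. The main step is a fixed point argument: an arbitrarily small amount of well-placed initial conductivity keeps the discretized gradients bounded and prevents them from oscillating.
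\end{abstract}

\maketitle

\section{Introduction}

The slime mold \emph{Physarum polycephalum} can find the shortest route through a maze~\cite{NYT}. Tero, Kobayashi and Nakagaki~\cite{TKN} explained this by a local rule: tubes that carry a large flow thicken, and the others decay. Given a matrix $A$, a forcing vector $f$ and positive lengths $w_e$, their \emph{Physarum Dynamics} for the conductivities $\mu_e$ reads
\begin{equation}\label{eq:pd}
 v_e=\frac{\mu_e}{w_e}(A^Tu)_e,\qquad Av=f,\qquad
 \partial_t\mu_e=|v_e|-\mu_e,\qquad \mu_e(0)>0 .
\end{equation}
It is associated with the \emph{Basis Pursuit} problem of minimizing $\sum_ew_e|v_e|$ subject to $Av=f$. Convergence to the optimum was proved for graphs in~\cite{BMV}. For general matrices, global existence goes back to~\cite{SV} and convergence to the optimal set to~\cite{BBKKM}. Facca, Cardin and Putti~\cite[Proposition~2]{FCP} proved that the solution is global and unique, and computed the derivative along it of a Lyapunov functional whose minimum is the Basis Pursuit value. This functional was later applied to non-uniform variants of~\eqref{eq:pd} in~\cite{KKM}.

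All these results concern finitely many conductivities. If $A$ is replaced by $-\Div$ on a domain of $\R^d$, Basis Pursuit becomes the $L^1$ Optimal Transport problem, and~\eqref{eq:pd} becomes the \emph{Dynamic Monge--Kantorovich} (DMK) system
\begin{equation}\label{eq:dmk}
 -\Div(\mu\nabla u)=f,\qquad \partial_t\mu=\mu|\nabla u|-\mu,\qquad \mu(0)=\mu_0,
\end{equation}
with zero Neumann conditions. This system was introduced in~\cite{FCP0}, where it was solved for short times with H\"older $\mu_0$ and bounded $f$, and was conjectured to converge to the optimal transport density. The Lyapunov functional comes from~\cite{FDCP}. Global existence and convergence are stated as open in~\cite[Section~2]{FCP}. Later well-posedness results concern different evolutions driven by related energies: a gradient flow in a weak metric and a regularized $L^2$ flow in~\cite{FP}, and Hilbert space subgradient flows in~\cite{HMZ}. We know of no published global existence or uniqueness theorem for~\eqref{eq:dmk} itself when $d\ge2$.

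Our first goal is to extend~\cite[Proposition~2]{FCP} to~\eqref{eq:dmk}. We obtain global existence, uniqueness and the exact dissipation law for initial data that are generic in the sense of Baire. Our second goal is to show that these solutions are stable under perturbation of the data and under spatial discretization, and that they have the conjectured limit. We do not prove global existence for every initial datum.

The difficulty is that the right-hand side of~\eqref{eq:dmk} has no smoothing effect, while the Lyapunov functional bounds $\mu$ only in $L^1$. Approximate solutions may therefore oscillate or concentrate. We exclude both by adding a small mass to $\mu_0$ at the places where the \emph{resulting} trajectory will have its largest gradients. This is a dynamic counterpart of the mass optimization of Bouchitt\'e and Buttazzo~\cite{BB}, in which conducting material is placed where a static gradient is maximal. We combine it with three classical ideas: a localized energy identity as in the div--curl lemma~\cite{Mu}, a relative energy estimate~\cite{Da}, and the category method for differential equations in Banach spaces~\cite{LY}. Once the solution is constructed, its long-time behavior follows by adapting the relative entropy argument that Bonifaci~\cite{Bo} gave for the directed finite-dimensional dynamics.

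Section~\ref{sec:setting} fixes the functional setting and recalls what we need from optimal transport. Section~\ref{sec:main} states the main theorem and derives it from a stability lemma and an approximation lemma. The latter is the core of the work and is proved in Section~\ref{sec:discrete}.

\section{From Physarum Dynamics to an evolution in $L^1$}\label{sec:setting}

Throughout, $\Omega\subset\R^d$ is open, bounded and convex, and $f\in L^2(\Omega)$ has zero mean. Unless stated otherwise, integrals are over $\Omega$ with respect to Lebesgue measure. We call $q\in L^1(\Omega)^d$ \emph{admissible} if $\int q\cdot\nabla\varphi=\int f\varphi$ for all Lipschitz $\varphi$. If $q\in L^2$, this identity extends to $\varphi\in H^1(\Omega)$.

Let $\mu\in L^1(\Omega)$ have positive essential infimum. Let $H_\mu\subset H^1(\Omega)$ be the completion of the Lipschitz functions of zero mean in the norm $(\int\mu|\nabla\varphi|^2)^{1/2}$. By the Riesz theorem there is exactly one $U[\mu]\in H_\mu$ for which $\mu\nabla U[\mu]$ is admissible. The Lyapunov functional of~\cite{FDCP,FCP} is $\Lyap=\Ene+\Mass$, where $\Mass(\mu)=\frac12\int\mu$ and
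\begin{equation}\label{eq:energy}
 2\Ene(\mu)=\sup_{\varphi\in\mathrm{Lip}(\Omega)}\int\big(2f\varphi-\mu|\nabla\varphi|^2\big)
 =\int\mu|\nabla U[\mu]|^2=\int fU[\mu].
\end{equation}
As in~\cite{FCP}, we read~\eqref{eq:dmk} as an ordinary differential equation in a Banach space. A \emph{solution} is a curve in $L^1(\Omega)$, each $\mu(t)$ having positive essential infimum, such that
\begin{equation}\label{eq:ode}
 \mu(t)=\mu_0+\int_0^t\big(\mu|\nabla U[\mu]|-\mu\big)\,dt'
\end{equation}
with a Bochner integral in $L^1(\Omega)$.

The following facts are known. See~\cite[Chapter~4]{Sa} for all of them, and~\cite{FM} and~\cite{DEP} for original results on uniqueness and on summability.

\begin{Prop}\label{prop:ot}
Let $\Cost$ be the maximum of $\int fu$ over $1$-Lipschitz functions $u$; the maximizers $u^*$ are the Kantorovich potentials. Then $\Cost$ is the least total variation of a vector measure $v$ on $\Ob$ such that $\int\nabla\varphi\cdot dv=\int f\varphi$ for all $\varphi\in C^1(\Ob)$. The minimizer $v^*$ is unique and has a density in $L^2(\Omega)^d$.
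\end{Prop}

The function $\mu^*=|v^*|$ is the \emph{optimal transport density}. We write
\[
 \Ent(\mu)=\int\Big(\mu^*\log\frac{\mu^*}{\mu}-\mu^*+\mu\Big)\ge0 .
\]
This is finite for every $\mu$ as above, since $\mu^*$ and $\log\mu$ belong to $L^2$.

We also need a model with finitely many conductivities. Let $\Mesh$ be a finite partition of $\Omega$ into cells of positive measure and diameter at most $h>0$. Let $P$ be the operator that averages over cells, and put $|F|_\Mesh=(P|F|^2)^{1/2}$. For $\mu$ constant on cells, consider
\begin{equation}\label{eq:cell}
 \partial_t\mu=\mu\,|\nabla U[\mu]|_\Mesh-\mu .
\end{equation}
This is~\eqref{eq:pd} with one edge per cell and vector-valued edge fluxes. By convention, \emph{mesh size $h=0$} means that $P$ is the identity, so that~\eqref{eq:cell} is~\eqref{eq:ode}. For $F,F'\in L^2$,
\begin{equation}\label{eq:contr}
 \big\||F|_\Mesh-|F'|_\Mesh\big\|_2\le\|F-F'\|_2,\qquad
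 |F|_\Mesh\to|F|\ \text{ in $L^2$ as } h\to0 .
\end{equation}
The first statement is the triangle inequality on each cell. The second follows from it by density of continuous functions.

\section{From finite dimension to global well-posedness}\label{sec:main}

Fix $c>0$ and consider the complete metric space
\[
 X=\{\mu\in L^1(\Omega):\mu\ge c\ \text{a.e.}\}.
\]

\begin{Theorem}\label{thm:main}
There is a dense $G_\delta$ set $\Good\subset X$ such that the following hold for every $\mu_0\in\Good$.
\begin{enumerate}[(i)]
\item Equation~\eqref{eq:ode} has a solution $\mu$ on $[0,\infty)$. Every solution with datum $\mu_0$, on any time interval, coincides with it. We write $u(t)=U[\mu(t)]$.
\item Let $\mu_n$ solve~\eqref{eq:cell} on $[0,T]$ with mesh sizes $h_n\ge0$. If $h_n\to0$ and $\mu_n(0)\to\mu_0$ in $X$, then
\[
 \mu_n\to\mu\ \text{ in } C([0,T];L^1),\qquad U[\mu_n]\to u\ \text{ in } L^2(0,T;H^1).
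\]
\item The function $t\mapsto\Lyap(\mu(t))$ is locally absolutely continuous, and for a.e.\ $t$
\begin{equation}\label{eq:lie}
 \frac{d}{dt}\Lyap(\mu(t))=-\frac12\int\mu\,(|\nabla u|+1)(|\nabla u|-1)^2 .
\end{equation}
\item For every $t>0$ and every Kantorovich potential $u^*$,
\begin{equation}\label{eq:rate}
 \frac12\int\mu(t)|\nabla u(t)-\nabla u^*|^2\le\Lyap(\mu(t))-\Cost\le\frac{\Ent(\mu_0)}{t}.
\end{equation}
As $t\to\infty$, $\mu(t)\to\mu^*$ and $\mu(t)\nabla u(t)\to v^*$ weakly as measures on $\Ob$. The averages $t^{-1}\int_0^tu$, $t\ge1$, are precompact in $C(\Ob)$, and their limit points as $t\to\infty$ are Kantorovich potentials.
\end{enumerate}
\end{Theorem}

\begin{Remark}\label{rem:scope}
Since $c$ is arbitrary, the data with a unique global solution are dense in the positive cone of $L^1$. The set $\Good$ is not explicit, and we do not claim that it contains a prescribed datum such as $\mu_0\equiv1$. The proof of (iv) applies to every global solution that starts in $X$.
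\end{Remark}

It is convenient to remove the decay term. Put $s=e^t-1$ and $\sigma(s)=e^t\mu(t)$. Since $U$ is homogeneous of degree $-1$, equation~\eqref{eq:cell} is equivalent to
\begin{equation}\label{eq:sigma}
 \partial_s\sigma=\sigma y,\qquad\text{where}\quad u=U[\sigma],\quad g=\nabla u,\quad y=|g|_\Mesh .
\end{equation}
We use this notation, together with $v=\sigma g$ and $E(s)=2\Ene(\sigma(s))$, except where we explicitly return to the time $t$. We write $E_c=2\Ene(c)$ for the energy of the constant conductivity $c$. The symbol $\iint$ denotes integration over $(0,T)\times\Omega$, and $\|\cdot\|_T$ is the $L^2(0,T)$ norm in time at a fixed point of space.

The proof of Theorem~\ref{thm:main} rests on three lemmas. The first collects the a priori estimates.

\begin{Lemma}\label{lem:basic}
Let $\sigma$ solve~\eqref{eq:sigma} with $h\ge0$ and $\sigma(0)\in X$. Then $\sigma(s)=\sigma(0)\exp\int_0^sy$, and
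\begin{equation}\label{eq:apriori}
 \int\sigma y^2=\int\sigma|g|^2=E(s)\le E_c,\qquad
 \|\sigma(s)\|_1^{1/2}\le\|\sigma(0)\|_1^{1/2}+\tfrac s2E_c^{1/2}.
\end{equation}
For $s<s'$,
\begin{equation}\label{eq:drop}
 E(s)-E(s')\ge c\,\|g(s)-g(s')\|_2^2,\qquad E(s)-E(s')\ge\int_s^{s'}\!\!\int\sigma y^3 .
\end{equation}
If $h>0$, every cellwise constant datum in $X$ has a unique global solution, which depends continuously on the datum.
\end{Lemma}

\begin{proof}
The curve $\sigma$ is nondecreasing and solves a linear scalar equation at almost every point. This gives the exponential formula. The bound $E\le E_c$ follows from~\eqref{eq:energy}, and the bound on the mass from $\int\sigma y\le(E_c\int\sigma)^{1/2}$.

Since $H_{\sigma(s')}\subset H_{\sigma(s)}$, we have $\int\sigma(s)g(s)\cdot g(s')=E(s')$. Hence
\[
 E(s)-E(s')=\int\sigma(s)|g(s)-g(s')|^2+\int\big(\sigma(s')-\sigma(s)\big)|g(s')|^2 .
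\]
This proves the first inequality in~\eqref{eq:drop}. Divide by $s'-s$ and let $s\uparrow s'$. Fatou's lemma gives $-E'\ge\int\sigma y|g|^2=\int\sigma y^3$ almost everywhere. As $E$ is nonincreasing, the second inequality follows.

If $h>0$, then~\eqref{eq:sigma} is a finite system with a locally Lipschitz right-hand side on the positive orthant. By~\eqref{eq:apriori} and $\sigma\ge c$, solutions stay in a compact subset of the orthant on bounded time intervals.
\end{proof}

We shall compare solutions with regular approximate solutions. For $L\ge1$ and $\eta>0$, an \emph{$(L,\eta)$-reference} on $[0,T]$ consists of
\[
 \tau_0\in X\cap L^\infty,\qquad \varphi\in L^2(0,T;C^1(\Ob)),\qquad q\in L^2((0,T)\times\Omega)^d,
\]
such that $q(s)$ is admissible for a.e.\ $s$ and, with $\xi=\nabla\varphi$ and $\tau(s)=\tau_0\exp\int_0^s|\xi|$,
\begin{equation}\label{eq:ref}
 \sup_{x\in\Omega}\|\xi(\cdot,x)\|_T^2\le L,\qquad \iint\frac{|q-\tau\xi|^2}{\tau_0}\le\eta^2 .
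\end{equation}
We measure the distance of a solution $\sigma$ from the reference by
\[
 \Delta(\sigma)=\int\sup_{s\le T}(\sqrt\sigma-\sqrt\tau)^2+\iint|\sqrt\sigma g-\sqrt\tau\xi|^2+\iint\sigma|g-\xi|^2 .
\]
If $\sigma$ is defined only on $[0,T']$ with $T'<T$, all three terms are restricted to that interval.

\begin{Lemma}[Stability]\label{lem:stab}
For every $(L,\eta)$-reference there is $\varrho>0$ such that
\[
 \Delta(\sigma)\le C\eta
\]
for all solutions of~\eqref{eq:sigma} with $0\le h<\varrho$, $\sigma(0)\in X$ and $\|\sigma(0)-\tau_0\|_1<\varrho$. The constant $C$ depends only on $T$, $L$, $E_c$ and an upper bound for $\|\tau_0\|_1$.
\end{Lemma}

\begin{proof}
Fix the reference. We write $o(1)$ for quantities that tend to zero with $h+\|\sigma(0)-\tau_0\|_1$, uniformly over solutions. Put $k=\sqrt\sigma-\sqrt\tau$ and $\Theta=\sqrt\sigma g-\sqrt\tau\xi$.

By admissibility and~\eqref{eq:energy}, both $\int v\cdot(g-\xi)$ and $\int q\cdot(g-\xi)$ equal $\int f(u-\varphi)$. Also $(v-\tau\xi)\cdot(g-\xi)=|\Theta|^2-k^2g\cdot\xi$. Hence, for a.e.\ $s$,
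\begin{equation}\label{eq:rel}
 \int|\Theta|^2=\int k^2g\cdot\xi+\int(q-\tau\xi)\cdot(g-\xi).
\end{equation}

The set $N=\{\sigma(0)<\tau_0/2\}$ has measure $o(1)$. Outside $N$, the space-time integral of $|q-\tau\xi||g-\xi|$ is at most
\[
 \eta\big(\sqrt{2TE_c}+\sqrt{L\|\tau_0\|_1}\big)\le C\eta .
\]
On $N$ it is $o(1)$, because $q-\tau\xi$ is a fixed $L^2$ field and $\iint|g|^2\le TE_c/c$.

Let $B^2=2e^{\sqrt{TL}}$. At points where $\tau\le B^2\sigma$ we have $|k|\le B\sqrt\sigma$. Using $\sqrt\sigma|g|\le|\Theta|+\sqrt\tau|\xi|$, we find there
\[
 k^2|g||\xi|\le B|k||\xi||\Theta|+Bk^2|\xi|^2\le\tfrac12|\Theta|^2+\tfrac32B^2k^2|\xi|^2 .
\]
At the other points $x\in N$ and $k^2\le\|\tau\|_\infty$, so they contribute $o(1)$ to $\iint k^2|g||\xi|$. Integrating~\eqref{eq:rel} over a time interval $I=[s_0,s_1]$ gives
\[
 \int_I\!\int|\Theta|^2\le3B^2L\int\sup_Ik^2+C\eta+o(1).
\]
On the other hand $2\partial_sk=|\sqrt\sigma g|_\Mesh-|\sqrt\tau\xi|$. By~\eqref{eq:contr} and the Cauchy--Schwarz inequality in time,
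\[
 \int\sup_Ik^2\le2\int k(s_0)^2+|I|\int_I\!\int|\Theta|^2+o(1).
\]
If $|I|\le1/(6B^2L)$, the last two inequalities bound both left-hand sides by $C\int k(s_0)^2+C\eta+o(1)$. Start from $\int k(0)^2\le\|\sigma(0)-\tau_0\|_1$ and iterate over consecutive intervals. This bounds the first two terms of $\Delta$ by $C\eta+o(1)$. The third is controlled by them, since $\sqrt\sigma(g-\xi)=\Theta-k\xi$. Finally choose $\varrho$ so that the $o(1)$ term is at most $\eta$.
\end{proof}

\begin{Lemma}[Approximation]\label{lem:ref}
Let $\mu_0\in X$ and $T,\eps>0$. There is $L\ge1$ such that, for every $\eta>0$, there exists an $(L,\eta)$-reference on $[0,T]$ with $\|\tau_0-\mu_0\|_1\le2\eps$.
\end{Lemma}

The essential point is that $L$ does not depend on $\eta$. We prove Lemma~\ref{lem:ref} in Section~\ref{sec:discrete}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For positive integers $T,j$, consider all references on $[0,T]$ for which Lemma~\ref{lem:stab} gives $\Delta\le(jL)^{-4}$. Let $\mathcal O_{T,j}$ be the union of the corresponding open balls of $X$, with center $\tau_0$ and radius $\varrho$. This open set is dense: in Lemma~\ref{lem:ref}, both $L$ and the constant $C$ of Lemma~\ref{lem:stab} are fixed before $\eta$ is chosen. By Baire's theorem,
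\[
 \Good=\bigcap_{T,j}\mathcal O_{T,j}
\]
is a dense $G_\delta$ set. Fix $\mu_0\in\Good$ and an integer $T$. For each $j$, choose a reference whose ball in $\mathcal O_{T,j}$ contains $\mu_0$, and call its potential $\varphi_j$.

\smallskip
\emph{Proof of (i) and (ii).}
Let $\sigma_n$ be solutions on $[0,T]$ with $h_n\to0$ and $\sigma_n(0)\to\mu_0$ in $X$. Such sequences exist: apply Lemma~\ref{lem:basic} to cell averages of $\mu_0$. For each $j$, the distance of $\sigma_n$ from the $j$th reference is eventually at most $j^{-4}$. Thus $\sqrt{\sigma_n}$ is Cauchy in $C([0,T];L^2)$ and $\sqrt{\sigma_n}g_n$ is Cauchy in $L^2((0,T)\times\Omega)$. Denote the limits by $\sqrt\sigma$ and $\sqrt\sigma g$.

Since $\sigma_n\ge c$, also $g_n\to g$ in $L^2$. Hence $u_n\to u$ in $L^2(0,T;H^1)$ with $\nabla u=g$. Moreover $v_n\to\sigma g$ in $L^1$, so $\sigma(s)g(s)$ is admissible for a.e.\ $s$. Fatou's lemma gives
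\[
 \sum_j\iint\sigma|g-\nabla\varphi_j|^2\le\sum_jj^{-4}<\infty .
\]
Therefore $u(s)\in H_{\sigma(s)}$, and so $u(s)=U[\sigma(s)]$, for a.e.\ $s$. By~\eqref{eq:contr} we can pass to the limit in $2\partial_s\sqrt{\sigma_n}=|\sqrt{\sigma_n}g_n|_{\Mesh_n}$. We obtain $\partial_s\sigma=\sigma|g|$, so $\sigma$ is a solution with $h=0$.

The argument applies to every sequence of this kind, also on a shorter interval. Interlacing two sequences shows that the limit is always the same. A constant sequence consisting of one solution with $h=0$ and datum $\mu_0$ is allowed, which gives uniqueness. As $T$ is arbitrary, (i) and (ii) follow.

\smallskip
\emph{Proof of (iii).}
Put $\mathcal D=\iint\sigma|g|^3$, which is finite by~\eqref{eq:drop}. We first show that
\begin{equation}\label{eq:noanomaly}
 E(0+)-E(T-)\le\mathcal D .
\end{equation}
Use the $j$th reference, so that $\Delta=\Delta(\sigma)\le(jL)^{-4}$, and put $\lambda=1/(jL)$. Take $\varphi_j(s)$ as a competitor in~\eqref{eq:energy} for $E(s+\lambda)$. This gives
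\[
 E(s)-E(s+\lambda)\le\int\sigma(s)|g(s)-\xi(s)|^2+\int\big(\sigma(s+\lambda)-\sigma(s)\big)|\xi(s)|^2 .
\]
Divide by $\lambda$ and integrate over $0<s<T-\lambda$. As $j\to\infty$, the left-hand side tends to $E(0+)-E(T-)$. The first term on the right is at most $\Delta/\lambda\to0$. To treat the second, note that
\[
 \int\sup_s|\sigma-\tau|+\iint\big|\sigma|g|^2-\tau|\xi|^2\big|\le C\sqrt\Delta ,
\]
with $C$ independent of $j$, by~\eqref{eq:apriori}. Replacing $\sigma$ by $\tau$ in the second term therefore costs at most $CL\sqrt\Delta/\lambda\le C/j$.

Write $\langle F\rangle(s)=\lambda^{-1}\int_s^{s+\lambda}F$ for $s<T-\lambda$, extended by zero, and let $\psi=\langle|\xi|\rangle$. By~\eqref{eq:ref}, $\psi\le\sqrt jL$ and $\lambda\psi\le j^{-1/2}$. Hence $\tau(s+\lambda)-\tau(s)\le e^{1/\sqrt j}\lambda\psi\tau(s)$. Since $\sqrt jL\sqrt\Delta\to0$, H\"older's inequality gives
\[
 E(0+)-E(T-)\le\limsup_j\iint\psi\,\sigma|g|^2\le\mathcal D^{2/3}\limsup_j\|\psi\|_{L^3(\sigma\,dx\,ds)} .
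\]
As $\sigma$ is nondecreasing, $\langle\cdot\rangle$ is a contraction of every $L^p(\sigma\,dx\,ds)$. From
\[
 \psi\le\langle|g|\rangle+\min\big\{\langle|g-\xi|\rangle,\sqrt jL\big\}
\]
we deduce $\|\psi\|_{L^3(\sigma\,dx\,ds)}\le\mathcal D^{1/3}+(\sqrt jL\Delta)^{1/3}$. This proves~\eqref{eq:noanomaly}.

By~\eqref{eq:energy}, $\Ene$ is lower semicontinuous on $X$, so $E(0+)=E(0)$. The function $E(s)+\int_0^s\!\int\sigma|g|^3$ is nonincreasing by~\eqref{eq:drop}, and hence constant on $[0,T)$ by~\eqref{eq:noanomaly}.

For the rest of this proof we return to the time $t$ and to $u=U[\mu]$. Since $2\Ene(\mu(t))=e^tE(e^t-1)$, we obtain
\[
 \frac d{dt}\Lyap(\mu)=\frac12\int\mu\big(|\nabla u|^2-|\nabla u|^3+|\nabla u|-1\big),
\]
which is~\eqref{eq:lie}. For an arbitrary solution starting in $X$, the same computation with~\eqref{eq:drop} shows that $\Lyap(\mu(t))$ is nonincreasing.

\smallskip
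\emph{Proof of (iv).}
We have $\int\mu|\nabla u|\le\Ene+\Mass$ and $\int\mu^*|\nabla u|\ge\int v^*\cdot\nabla u=2\Ene$. Thus
\[
 \Ent(\mu(t))-\Ent(\mu_0)=\int_0^t\!\!\int(\mu-\mu^*)(|\nabla u|-1)\le\int_0^t\big(\Cost-\Lyap(\mu)\big).
\]
Monotonicity of $\Lyap$ gives the upper bound in~\eqref{eq:rate}. The lower bound follows by expanding the square, since $\int\mu\nabla u\cdot\nabla u^*=\Cost$ and $|\nabla u^*|\le1$.

The flux $v=\mu\nabla u$ satisfies $\int|v|\ge\Cost$ and $\Lyap(\mu)-\int|v|=\frac12\int\mu(|\nabla u|-1)^2$. Hence $\int|v|\to\Cost$ and $\||v|-\mu\|_1\to0$. By Proposition~\ref{prop:ot}, $v^*$ is the only weak limit point of $v(t)$. Any weak limit point of $|v(t)|$ dominates $|v^*|$ and has mass $\Cost$, so it equals $\mu^*$. Thus $\mu(t)\to\mu^*$ weakly, and $\int fu=2\Lyap-\int\mu\to\Cost$.

Finally, $\bar u(t)=t^{-1}\int_0^tu$ satisfies $|\nabla\bar u(t)|\le1+t^{-1}\log^+(\mu(t)/c)$. The logarithm is bounded in every $L^p$, $p<\infty$, because $\int\mu(t)$ is bounded. Morrey's embedding gives precompactness. Every limit point $\bar u$ is $1$-Lipschitz and satisfies $\int f\bar u=\Cost$.
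\end{proof}

\begin{Remark}
On a compact subinterval of its lifespan, the local H\"older solution of~\cite{FCP0} is an $(L,\eta)$-reference with one $L$ and every $\eta>0$. By Lemma~\ref{lem:stab} it is therefore unique among $L^1$ solutions, and it is the limit of the global solutions issuing from nearby data in $\Good$.
\end{Remark}

\section{Spatial discretization and construction of references}\label{sec:discrete}

We now prove Lemma~\ref{lem:ref}. The idea is the following. The elliptic equation forces a fine mixture of conductors to grow, on average, more slowly than a homogeneous conductor in the same mean field. If the added mass sits only where growth is maximal, it cannot grow more slowly, and so no mixture can form. The first task is to find a measure of growth that has this property and also controls $\|y\|_T$.

\subsection{An inequality for single paths}

For a scalar or vector function $p\in L^2(0,T)$, let
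\[
 Z(p)=\Big(\int_0^T|p|\,ds,\ \big(1+\|p\|_T^2\big)^{1/2}\Big)\in[0,\infty)\times[1,\infty).
\]
Both components are convex in $p$. Inequalities between such pairs are meant componentwise. Given $K\ge1$, set
\begin{equation}\label{eq:J}
 \delta=\frac{1}{32Ke^{4K}},\qquad J(z)=z^{(1)}+\delta\log z^{(2)} .
\end{equation}
On $[0,\infty)\times[1,\infty)$, the function $J$ is nonnegative, increasing, concave and Lipschitz.

\begin{Lemma}\label{lem:path}
Let $y,\gamma\in L^2(0,T)$ satisfy $y\ge0$, $\inf\gamma>0$, $\int_0^Ty\le K$ and $\int_0^T\gamma\le K$. Put $G=(1+\|\gamma\|_T^2)^{1/2}$ and $\rho(s)=\exp\int_0^s(y-\gamma)$. Then
\[
 \nabla J(Z(\gamma))\cdot\big(Z(y)-Z(\gamma)\big)+\frac{\delta e^{-K}}{8G^2}\|y-\gamma\|_T^2
 \le\int_0^T\Big(\frac1\gamma+\frac\delta{G^2}\Big)\rho\,y(y-\gamma)\,ds .
\]
\end{Lemma}

\begin{proof}
In this proof integrals are over $(0,T)$. Put $N=(1+\|y\|_T^2)^{1/2}$ and
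\[
 Y=\|y-\gamma\|_T,\quad \kappa=\sup|\rho-1|,\quad S=\int\rho y(y-\gamma),\quad D=\int\frac{\rho(y-\gamma)^2}{\gamma}.
\]
We have $e^{-K}\le\rho\le e^K$ and $\rho'=\rho(y-\gamma)$. First,
\begin{equation}\label{eq:path1}
 \int(y-\gamma)=\log\rho(T)\le\rho(T)-1=\int\rho(y-\gamma)=\int\frac{\rho y(y-\gamma)}\gamma-D .
\end{equation}
Next we claim that
\begin{equation}\label{eq:path2}
 G(N-G)+\tfrac18e^{-K}Y^2\le S+32e^{3K}\kappa^2G^2 .
\end{equation}
If $\kappa\le1/4$, this follows from the two estimates
\begin{gather*}
 \int y(y-\gamma)=\tfrac12(N^2-G^2+Y^2)\ge G(N-G)+\tfrac12Y^2,\\
 \Big|\int(\rho-1)y(y-\gamma)\Big|\le\kappa(Y+G)Y\le\tfrac38Y^2+2\kappa^2G^2 .
\end{gather*}
If $\kappa>1/4$, we use $S\ge e^{-K}Y^2-e^KGY$ and $N-G\le Y$ to get
\[
 S-G(N-G)\ge e^{-K}Y^2-2e^KGY\ge\tfrac12e^{-K}Y^2-2e^{3K}G^2 .
\]
Since $2\le32\kappa^2$, this again gives~\eqref{eq:path2}.

By the Cauchy--Schwarz inequality, $\kappa^2\le(\int\rho|y-\gamma|)^2\le D\int\rho\gamma\le Ke^KD$. So the last term of~\eqref{eq:path2} is at most $G^2D/\delta$. Multiply~\eqref{eq:path2} by $\delta/G^2$ and add~\eqref{eq:path1}. The terms in $D$ cancel, and the lemma follows because $\nabla J(Z(\gamma))=(1,\delta/G)$.
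\end{proof}

\subsection{Choice of the initial conductivity}

Fix $\mu_0$, $T$ and $\eps$ as in Lemma~\ref{lem:ref}. Put
\[
 K_0=T\sqrt{E_c/\eps}+\tfrac12\log(1+TE_c/\eps),\qquad K=K_0+1,\qquad L=e^{2K_0/\delta},
\]
with $\delta$ as in~\eqref{eq:J}. From now on, constants $C$ depend only on $\Omega,f,c,\mu_0,T,\eps$.

Let $\Mesh_n$ be a partition whose cells have diameter at most $h_n=1/n$ and volume at least $h_n^d/C$. The Voronoi cells of a maximal $h_n/2$-separated subset of $\Omega$ will do. Let $P_n$ be the averaging operator of $\Mesh_n$.

Fix a probability density $\zeta\in C_c^\infty(\Omega)$. For $0<\ell\le1$ and $x\in\Ob$, convexity of $\Omega$ allows us to define
\[
 M_\ell F(x)=\int F\big((1-\ell)x+\ell z\big)\zeta(z)\,dz=\int F\,\zeta_{\ell,x}.
\]
The kernel $\zeta_{\ell,x}$ is a probability density, smooth in both variables, bounded by $C\ell^{-d}$ and supported within distance $C\ell$ of $x$. Also $\nabla M_\ell F=(1-\ell)M_\ell\nabla F$.

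A \emph{probe of size $r\in[h_n,1]$} is a density
\[
 \pi=\int_{\Ob}\zeta_{r^2,x}\,d\theta(x),
\]
where $\theta$ is a probability measure on $\Ob$ whose support has diameter at most $r$. The normalized indicator functions of the cells are \emph{probes of size $0$}. A probe of size $r$ has support of diameter at most $C(r+h_n)$. Let $\Sigma_n$ be the finite-dimensional simplex of cellwise constant probability densities. The functions $P_n\pi$ form a compact subset of $\Sigma_n$, since the pairs $(r,\theta)$ range over a compact set.

For $\nu\in\Sigma_n$, solve~\eqref{eq:sigma} on $\Mesh_n$ with datum $P_n\mu_0+\eps\nu$, and put $Z_\nu(x)=Z(y(\cdot,x))$. This function is cellwise constant and depends continuously on $\nu$. Hence the correspondence
\[
 \nu\longmapsto\operatorname{conv}\Big\{P_n\pi:\ \pi\text{ maximizes }J\Big(\int Z_\nu\pi\Big)\text{ among all probes}\Big\}
\]
has nonempty compact convex values and a closed graph. By Kakutani's theorem it has a fixed point, which is a finite convex combination
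\[
 \nu_n=\sum_j\alpha_{n,j}P_n\pi_{n,j}
\]
of maximizers. Put $m_n=P_n\mu_0+\eps\nu_n$. Let $\sigma_n,u_n,g_n,y_n,v_n$ refer to the solution with datum $m_n$, let $Z_n=Z_{\nu_n}$, and let $J_n$ be the maximal value. Thus
\begin{equation}\label{eq:wall}
 J\Big(\int Z_n\pi\Big)\le J_n\ \text{ for every probe }\pi,\qquad J\Big(\int Z_n\pi_{n,j}\Big)=J_n\ \text{ for all }j .
\end{equation}

Since $\sigma_n\ge\eps\nu_n$, estimate~\eqref{eq:apriori} gives $\int\nu_n\|y_n\|_T^2\le TE_c/\eps$. By concavity and the Cauchy--Schwarz inequality, $J_n\le J(\int Z_n\nu_n)\le K_0$. Applying~\eqref{eq:wall} to probes of size $0$, we obtain at every point
\begin{equation}\label{eq:bounds}
 \int_0^Ty_n\,ds\le K_0,\qquad 1+\|y_n\|_T^2\le L,\qquad m_n\le\sigma_n\le e^{K_0}m_n .
\end{equation}
In particular $\iint|v_n|^2/m_n\le C$.

These bounds imply that, for every cell $Q$,
\begin{equation}\label{eq:camp}
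 \frac1{|Q|}\int_Q\|u_n-M_\ell u_n\|_T^2\le C\ell^2\qquad(h_n\le\ell\le1).
\end{equation}
This is Campanato's telescoping argument. Fix $x\in Q$ and let $\Omega_R=\Omega\cap B(x,R)$ for $h_n\le R\le C$. This convex set has volume at least $R^d/C$ and is covered by cells of total volume at most $CR^d$. By~\eqref{eq:bounds}, the mean of $\|g_n\|_T^2$ over $\Omega_R$ is at most $C$. Let $u_n^R(s)$ be the mean of $u_n(s)$ over $\Omega_R$. The Poincar\'e inequality for convex sets gives
\[
 \frac1{|\Omega_R|}\int_{\Omega_R}\|u_n-u_n^R\|_T^2\le CR^2,\qquad\text{hence}\qquad\|u_n^R-u_n^{2R}\|_T\le CR .
\]
Sum over dyadic radii from $h_n$ up to a radius $R$ comparable to $\ell$, chosen so that $\Omega_R$ contains the supports of $\zeta_{\ell,x'}$ for all $x'\in Q$. These kernels are bounded by $C/|\Omega_R|$, so $\|M_\ell u_n(\cdot,x')-u_n^R\|_T\le C\ell$. Since $|\Omega_{h_n}|\le C|Q|$, estimate~\eqref{eq:camp} follows.

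\subsection{Weak limits and local averages}

We pass to a subsequence along which the following hold.
\begin{enumerate}[(a)]
\item $J_n\to J_\infty$, and $Z_n\to\bar Z$ weakly-$*$ in $L^\infty(\Omega)$.
\item $m_n\,dx\to m$ and $Z_nm_n\,dx\to\hat Z\,m$ weakly as measures on $\Ob$. Here $m\ge c\,dx$ may have a singular part. By~\eqref{eq:bounds}, $\bar Z$ and $\hat Z$ take values in $[0,K_0]\times[1,\sqrt L]$.
\item $u_n\to u$ in $L^2((0,T)\times\Omega)$. Indeed, $u_n$ is bounded in $L^\infty(0,T;H^1)$, and~\eqref{eq:drop} gives
\[
 \int_0^{T-\lambda}\|g_n(s+\lambda)-g_n(s)\|_2^2\,ds\le\lambda E_c/c ,
\]
so the Riesz--Kolmogorov criterion applies.
\item There is $w\in L^2(ds\otimes m)$ such that $\iint v_n\cdot\Psi_n\to\int_0^T\!\int_{\Ob}w\cdot\Psi\,dm\,ds$ whenever $\Psi_n\to\Psi$ in $L^2(0,T;C(\Ob))$. Indeed, $|\iint v_n\cdot\Psi|\le C(\iint m_n|\Psi|^2)^{1/2}$. A weak-$*$ limit of these functionals is therefore bounded in the norm of $L^2(ds\otimes m)$, and the Riesz theorem gives $w$.
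\item There are $r_n\to0$ such that the part
\[
 m_n'=P_n\Big(\mu_0+\eps\sum_{j:\ \operatorname{size}(\pi_{n,j})\ge r_n}\alpha_{n,j}\pi_{n,j}\Big)
\]
of $m_n$ converges strongly in $L^1$ to a function $m'$. We put $m''=m-m'dx\ge0$.
\end{enumerate}
To obtain (e), fix an integer $k$. The sums over probes of size at least $1/k$ are bounded and Lipschitz uniformly in $n$. Along a diagonal subsequence they converge uniformly for every $k$. The limits increase with $k$ and have integral at most $1$, so they converge in $L^1$. Now take $r_n=1/k_n$ with $k_n\to\infty$ slowly enough.

For $0<r\le1$, choose a finite Lipschitz partition of unity $\{\chi_i\}$ on $\Ob$, with $\chi_i\ge0$, $\chi_i\not\equiv0$, supports of diameter at most $r$, and $\sum_i|\nabla\chi_i|\le C/r$. Define
\[
 a_i=\int_{\Ob}\chi_i\,dm>0,\qquad \theta_i=\frac{\chi_i\,m}{a_i},\qquad [F]_i=\int_{\Ob}F\,d\theta_i .
\]
We always let $n\to\infty$ first, at fixed $r$. We write $o_r(1)$ for quantities that depend only on $r$ and tend to zero with it. For a fixed $F\in L^1(m)$ with values in a separable Hilbert space,
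\begin{equation}\label{eq:av}
 \sum_i\int_{\Ob}\chi_i\,\|F-[F]_i\|\,dm=o_r(1).
\end{equation}
This is clear for continuous $F$. It extends by density, because the left-hand side is a seminorm bounded by $2\|F\|_{L^1(m)}$.

The potential of the reference will be $\varphi=M_{r^2}u$. We put $\xi=\nabla\varphi$ and $\xi_i(s)=[\xi(s,\cdot)]_i$. By (c), $\nabla M_{r^2}u_n\to\xi$ in $L^2(0,T;C(\Ob))$. Convexity of $Z$ gives $Z(\nabla M_{r^2}u_n)\le M_{r^2}Z(g_n)$. The Cauchy--Schwarz inequality on cells gives $P_nZ(g_n)\le Z_n$. Since the kernel is Lipschitz, $M_{r^2}(Z(g_n)-P_nZ(g_n))\to0$. Therefore
\begin{equation}\label{eq:xi}
 Z(\xi(\cdot,x))\le M_{r^2}\bar Z(x)\le(K_0,\sqrt L)\qquad\text{for all }x\in\Ob .
\end{equation}
By convexity, also $Z(\xi_i)\le(K_0,\sqrt L)$.

The next lemma is the information supplied by the elliptic equation.

\begin{Lemma}\label{lem:local}
Uniformly over measurable functions $\omega_i:(0,T)\to[0,1]$ that do not depend on $n$,
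\[
 \limsup_n\Big|\sum_i\iint\omega_i\chi_i\,v_n\cdot(g_n-\xi_i)\Big|\le o_r(1).
\]
\end{Lemma}

\begin{proof}
Put $\omega=\sum_i\omega_i\chi_i$, and test the admissibility of $v_n$ with $\omega(u_n-M_{r^2}u_n)$:
\[
 \iint\omega\,v_n\cdot(g_n-\nabla M_{r^2}u_n)=\iint(f\omega-v_n\cdot\nabla\omega)(u_n-M_{r^2}u_n).
\]
Since $m_n\ge c$ is cellwise constant and has bounded mass, \eqref{eq:camp} gives $\iint m_n|u_n-M_{r^2}u_n|^2\le Cr^4$ for large $n$. As $|\nabla\omega|\le C/r$, the right-hand side above is at most $Cr$ in absolute value.

By (d), the remaining part $\sum_i\iint\omega_i\chi_iv_n\cdot(\nabla M_{r^2}u_n-\xi_i)$ converges to
\[
 \sum_i\int_0^T\!\!\int_{\Ob}\omega_i\chi_i\,w\cdot(\xi-\xi_i)\,dm\,ds .
\]
Because $[\xi-\xi_i]_i=0$, we may replace $w$ by $w-[w]_i$ in the $i$th term. The sum is then at most $2\sqrt L\sum_i\int_{\Ob}\chi_i\|w-[w]_i\|_T\,dm$ in absolute value. This is $o_r(1)$ by~\eqref{eq:av}.
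\end{proof}

The following lemma is the information supplied by the fixed point. Put
\[
 V(r)=\sum_i\int_{\Ob}\chi_i\|\xi-\xi_i\|_T^2\,dm .
\]

\begin{Lemma}\label{lem:seed}
We have
\[
 \sum_ia_i\Big(J([\hat Z]_i)-J(Z(\xi_i))\Big)\ge\frac{\delta}{2L^2}\,V(r)-o_r(1).
\]
\end{Lemma}

\begin{proof}
Let $z_i=[M_{r^2}\bar Z]_i$. On the set where $(1+\|p\|_T^2)^{1/2}\le\sqrt L$, the Hessian of this function of $p$ is at least $L^{-3/2}$. Averaging~\eqref{eq:xi} against $\theta_i$ thus gives
\[
 Z(\xi_i)+\Big(0,\tfrac12L^{-3/2}\big[\|\xi-\xi_i\|_T^2\big]_i\Big)\le z_i\le(K_0,\sqrt L).
\]
Hence $\sum_ia_i(J(z_i)-J(Z(\xi_i)))\ge\delta V(r)/(2L^2)$. It remains to show that
\begin{equation}\label{eq:goal}
 \sum_ia_iJ([\hat Z]_i)\ge\sum_ia_iJ(z_i)-o_r(1).
\end{equation}

Consider the probes that make up $m_n-m_n'$, and pick a point $x_{n,j}$ in the support of each. The diameters of these supports tend to zero uniformly. By (a), (b) and (e), with the sums below running over these probes,
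\begin{gather*}
 a_i[\hat Z]_i=\int\chi_i\bar Zm'+\lim_n\sum_j\eps\alpha_{n,j}\chi_i(x_{n,j})\int Z_n\pi_{n,j},\\
 \lim_n\sum_j\eps\alpha_{n,j}\chi_i(x_{n,j})=\int_{\Ob}\chi_i\,dm'' .
\end{gather*}
Concavity of $J$ and the equalities in~\eqref{eq:wall} now give
\begin{equation}\label{eq:jensen}
 a_iJ([\hat Z]_i)\ge\int\chi_iJ(\bar Z)\,m'+J_\infty\int_{\Ob}\chi_i\,dm'' .
\end{equation}
Moreover $z_i=\lim_n\int Z_n\pi_i$, where $\pi_i$ is the probe of size $r$ generated by $\theta_i$. The inequality in~\eqref{eq:wall} gives $J_\infty\ge J(z_i)$. As $J$ is Lipschitz, \eqref{eq:goal} will follow by summing~\eqref{eq:jensen}, once we know that
\begin{equation}\label{eq:leb}
 \sum_i\int\chi_i|z_i-\bar Z|\,m'=o_r(1).
\end{equation}

Let $N\supset\partial\Omega$ be a Borel set of Lebesgue measure zero that carries the singular part of $m$, and take a bounded Borel representative of $\bar Z$. Put $F_r=|M_{r^2}\bar Z-\bar Z|\,1_{\Ob\setminus N}$. By Lebesgue's differentiation theorem and dominated convergence, $\int_{\Ob}F_r\,dm=o_r(1)$. For $x\notin N$,
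\[
 |z_i-\bar Z(x)|\le\big|[\bar Z]_i-\bar Z(x)\big|+[F_r]_i+C\big|[1_N]_i-1_N(x)\big| .
\]
Multiply by $\chi_i(x)$, integrate against $m'dx\le m$, and sum over $i$. The middle term contributes at most $\int_{\Ob}F_r\,dm$. The other two contribute $o_r(1)$ by~\eqref{eq:av}. This proves~\eqref{eq:leb}.
\end{proof}

\subsection{Strong convergence of the gradients}

\begin{proof}[Proof of Lemma~\ref{lem:ref}]
Let $0<\beta\le1/T$ and $\gamma_i=|\xi_i|+\beta$. Then $\int_0^T\gamma_i\le K$ and $G_i=(1+\|\gamma_i\|_T^2)^{1/2}\le C$. Apply Lemma~\ref{lem:path} to $y_n(\cdot,x)$ and $\gamma_i$. Multiply by $\chi_i(x)m_n(x)$, integrate in $x$, and sum over $i$.

The right-hand side of the resulting inequality is
\[
 \sum_i\iint\omega_i\chi_i\,\sigma_ny_n(y_n-\gamma_i),\qquad
 \omega_i(s)=e^{-\int_0^s\gamma_i}\Big(\frac1{\gamma_i}+\frac\delta{G_i^2}\Big)\in\Big[0,1+\frac1\beta\Big].
\]
On each cell $y_n(y_n-\gamma_i)\le P_n\big(g_n\cdot(g_n-\xi_i)\big)$, because $|P_ng_n|\le y_n$ and $|\xi_i|\le\gamma_i$. Since $\sigma_n$ is cellwise constant and $P_n\chi_i\to\chi_i$ uniformly, $P_n$ can be dropped under the integral with an error that vanishes as $n\to\infty$. By Lemma~\ref{lem:local}, the upper limit of the right-hand side is therefore at most $(1+1/\beta)\,o_r(1)$.

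The first term on the left-hand side converges to
\begin{align*}
 \sum_ia_i\nabla J(Z(\gamma_i))\cdot\big([\hat Z]_i-Z(\gamma_i)\big)
 &\ge\sum_ia_i\big(J([\hat Z]_i)-J(Z(\gamma_i))\big)\\
 &\ge\frac\delta{2L^2}V(r)-C\beta-o_r(1),
\end{align*}
where we used concavity and Lemma~\ref{lem:seed}. Keeping also the quadratic term, we obtain
\[
 V(r)+\limsup_n\sum_i\int\chi_im_n\|y_n-\gamma_i\|_T^2\le C\beta+\Big(1+\frac1\beta\Big)o_r(1).
\]
Let $r\to0$ and then $\beta\to0$. Since $\gamma_i-|\xi_i|=\beta$, this gives
\begin{equation}\label{eq:moduli}
 V(r)+\limsup_n\sum_i\int\chi_im_n\big\|y_n-|\xi_i|\big\|_T^2=o_r(1).
\end{equation}

To pass from moduli to vectors, write
\[
 \sigma_n|g_n-\xi_i|^2=2v_n\cdot(g_n-\xi_i)+\sigma_n\big(|\xi_i|^2-|g_n|^2\big),
\]
multiply by $\chi_i$, integrate, and sum over $i$. The first term is handled by Lemma~\ref{lem:local} with $\omega_i=1$. In the second, $|g_n|^2$ may be replaced by $P_n|g_n|^2=y_n^2$ as $n\to\infty$. By~\eqref{eq:bounds} and~\eqref{eq:xi}, it is then at most $C\sum_i\int\chi_im_n\|y_n-|\xi_i|\|_T$. Hence~\eqref{eq:moduli} yields
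\[
 \limsup_n\sum_i\int\chi_im_n\|g_n-\xi_i\|_T^2=o_r(1).
\]
Since $\xi$ is continuous in $x$, also $\sum_i\int\chi_im_n\|\xi-\xi_i\|_T^2\to V(r)$. We conclude that
\begin{equation}\label{eq:strong}
 \limsup_n\int m_n\|g_n-\xi\|_T^2=o_r(1).
\end{equation}

Finally take $\tau_0=m_n$, $\varphi=M_{r^2}u$ and $q=v_n$. The first condition in~\eqref{eq:ref} holds by~\eqref{eq:xi}, and $\|\tau_0-\mu_0\|_1\le2\eps$ for large $n$. Both $\int_0^Ty_n$ and $\int_0^T|\xi|$ are at most $K_0$, so
\[
 \frac{|v_n-\tau\xi|}{m_n}\le e^{K_0}\Big(|g_n-\xi|+\sqrt T\,\big\|y_n-|\xi|\big\|_T\,|\xi|\Big).
\]
Furthermore $|y_n-|\xi||\le|g_n-\xi|_{\Mesh_n}+h_n\|\nabla\xi(s)\|_\infty$, and $\|\nabla\xi(s)\|_\infty$ is square integrable in $s$ for fixed $r$. Therefore
\[
 \limsup_n\iint\frac{|v_n-\tau\xi|^2}{m_n}\le C\limsup_n\int m_n\|g_n-\xi\|_T^2=o_r(1)
\]
by~\eqref{eq:strong}. Choosing $r$ small and then $n$ large gives an $(L,\eta)$-reference.
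\end{proof}

\section{Conclusions}

Global existence, uniqueness and the exact dissipation law, known for the Physarum Dynamics in finite dimension, hold for the DMK equation in every space dimension when the initial conductivity is generic in $X$. The solutions are strong limits of models with finitely many conductivities, and they converge weakly to the optimal transport density, with an excess of order $1/t$ in the Lyapunov functional.

Two questions are left open. The first is whether every H\"older continuous positive datum has a global solution; our perturbations are small only in $L^1$ and do not decide this. The second is whether $\mu(t)$ converges to $\mu^*$ in norm.

\begin{thebibliography}{99}

\bibitem{BBKKM} R.~Becker, V.~Bonifaci, A.~Karrenbauer, P.~Kolev and K.~Mehlhorn, \emph{Two results on slime mold computations}, Theoret. Comput. Sci. 773 (2019), 79--106.

\bibitem{Bo} V.~Bonifaci, \emph{On the convergence time of a natural dynamics for linear programming}, Proc. ISAAC 2017; arXiv:1611.06729.

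\bibitem{BMV} V.~Bonifaci, K.~Mehlhorn and G.~Varma, \emph{Physarum can compute shortest paths}, J. Theoret. Biol. 309 (2012), 121--133.

\bibitem{BB} G.~Bouchitt\'e and G.~Buttazzo, \emph{Characterization of optimal shapes and masses through Monge--Kantorovich equation}, J. Eur. Math. Soc. 3 (2001), 139--168.

\bibitem{Da} C.~M.~Dafermos, \emph{The second law of thermodynamics and stability}, Arch. Rational Mech. Anal. 70 (1979), 167--179.

\bibitem{DEP} L.~De~Pascale, L.~C.~Evans and A.~Pratelli, \emph{Integral estimates for transport densities}, Bull. London Math. Soc. 36 (2004), 383--395.

\bibitem{FCP0} E.~Facca, F.~Cardin and M.~Putti, \emph{Towards a stationary Monge--Kantorovich dynamics: the Physarum polycephalum experience}, SIAM J. Appl. Math. 78 (2018), 651--676.

\bibitem{FCP} E.~Facca, F.~Cardin and M.~Putti, \emph{Physarum dynamics and optimal transport for basis pursuit}, arXiv:1812.11782.

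\bibitem{FDCP} E.~Facca, S.~Daneri, F.~Cardin and M.~Putti, \emph{Numerical solution of Monge--Kantorovich equations via a dynamic formulation}, arXiv:1709.06765.

\bibitem{FP} E.~Facca and F.~Piazzon, \emph{Transport energy}, arXiv:1909.04417.

\bibitem{FM} M.~Feldman and R.~J.~McCann, \emph{Uniqueness and transport density in Monge's mass transportation problem}, Calc. Var. Partial Differential Equations 15 (2002), 81--113.

\bibitem{HMZ} J.~Haskovec, P.~Markowich and S.~Zampini, \emph{Variational relaxation and gradient flows for degenerate elliptic conductivity problems}, arXiv:2610.33173.

\bibitem{KKM} A.~Karrenbauer, P.~Kolev and K.~Mehlhorn, \emph{Convergence of the non-uniform Physarum dynamics}, arXiv:1901.07231.

\bibitem{LY} A.~Lasota and J.~A.~Yorke, \emph{The generic property of existence of solutions of differential equations in Banach space}, J. Differential Equations 13 (1973), 1--12.

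\bibitem{Mu} F.~Murat, \emph{Compacit\'e par compensation}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 5 (1978), 489--507.

\bibitem{NYT} T.~Nakagaki, H.~Yamada and \'A.~T\'oth, \emph{Maze-solving by an amoeboid organism}, Nature 407 (2000), 470.

\bibitem{Sa} F.~Santambrogio, \emph{Optimal Transport for Applied Mathematicians}, Birkh\"auser, 2015.

\bibitem{SV} D.~Straszak and N.~K.~Vishnoi, \emph{IRLS and slime mold: equivalence and convergence}, arXiv:1601.02712.

\bibitem{TKN} A.~Tero, R.~Kobayashi and T.~Nakagaki, \emph{A mathematical model for adaptive transport network in path finding by true slime mold}, J. Theoret. Biol. 244 (2007), 553--564.

\end{thebibliography}

\end{document}
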